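\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Sharp Moment Threshold in Partial Information\\ Differential Games for Scalar Mean-Field SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two-player games for a scalar linear mean-field stochastic differential equation with additive noise. The state costs are convex with Lipschitz gradients, the control costs are quadratic, and each player observes an arbitrary sub-filtration. First, for weak mean-field coupling and any horizon, we prove that exactly one open-loop Nash equilibrium point has moments of all orders. Next, we assume unconstrained and equally efficient controls, and state costs that are asymptotically piecewise quadratic with a common time profile. For such games, with coupling of any strength, we compute a critical exponent $p_*\ge2$. Every equilibrium point in $L^{p_*}$ has moments of all orders, whereas for $2\le p<p_*$ some information structure produces a continuum of heavy-tailed equilibrium points in $L^p$. Under weak coupling, uniqueness in $L^p$ for all information structures is therefore equivalent to $p\ge p_*$. Finally, examples show that $p_*$ can be arbitrarily large, and that strong coupling can destroy uniqueness even among bounded controls.
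\end{abstract}

\section{Introduction}

In this paper, we ask when the open-loop Nash equilibrium point is unique if two players steer one stochastic differential equation (SDE) of mean-field type and observe different sub-filtrations. Controls in such games are usually required to be square integrable. We show that, for convex costs which are not quadratic, uniqueness depends on this integrability exponent, and we find the exact exponent needed for a class of scalar games.

Xiao and Zhang \cite{XZ} proved a maximum principle for partial information mean-field games, and a verification theorem under convexity. They obtained uniqueness for a scalar linear-quadratic (LQ) example in which the players share their information and have equally efficient controls. Chang and Xiao \cite{CX}, Wang, Xiao and Xiong \cite{WXX}, and Ye and Shi \cite{YS} treated LQ games under particular patterns of asymmetric information. Nie, Wang and Yu \cite{NWY} gave a maximum principle for general partial information and applied it to an LQ game. For nonlinear problems on long horizons, the standard tool is a global monotonicity condition. See Peng and Wu \cite{PW}, Chen, Djehiche and Hamad\`ene \cite{CDH} and Keyworth \cite{Ke} for forward-backward systems, and Rosen \cite{Ro} for static games. The closest result on uniqueness under arbitrary information that we know is that of Ui \cite{Ui}, who extended Rosen's sufficient condition to static Bayesian games.

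In contrast with these works, we obtain a condition that is necessary and sufficient for uniqueness under all information structures, and it involves only the behaviour of the costs at infinity. We keep the state equation of the example in \cite{XZ} and let the state costs be convex, as their verification theorem permits. The simplest instance is
\[
dx=(v_1+v_2)dt+dw,\quad
J_1=\tfrac12\E\Big[\int_0^Tv_1^2dt+(x(T)^-)^2\Big],\quad
J_2=\tfrac12\E\Big[\int_0^Tv_2^2dt+(x(T)^+)^2\Big].
\]
This game has a unique square integrable equilibrium point for every information structure if and only if $T\le2+2\sqrt2$. For larger $T$, one private signal per player, independent of $w$, can create a continuum of them. Yet for every $T$ and every information structure, exactly one has moments of all orders. Theorem \ref{main} gives the threshold for each $p\ge2$ under Assumptions (H1)--(H3) below and weak mean-field coupling. The two statements on moments behind it, Theorems \ref{nec} and \ref{suf}, allow coupling of any strength.

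Several ideas are borrowed. Quantifying over all information structures follows Bergemann and Morris \cite{BM}. Contraction and monotonicity of best responses are classical routes to uniqueness \cite{Ba,MR}. Our signals are modelled on Rubinstein's electronic mail game \cite{Ru} and the two-envelope problem \cite{Na}. The estimates use Stampacchia's truncation, Picone's identity and an iteration of Moser's type.

Section 2 states the problem and defines $p_*$. Section 3 proves existence, and then the necessity and sufficiency of $p\ge p_*$. Section 4 contains two examples, and Section 5 concludes.

\section{Formulation of Problem}

Fix $T>0$, and let $(\mathscr F_t)$ be the completed filtration of a two-dimensional standard Brownian motion $(w_1,w_2)$. An \emph{information structure} is a pair of complete, right-continuous filtrations $\G^i_t\subseteq\mathscr F_t$, $i=1,2$. Conditional expectations of processes are understood as optional projections.

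Let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Integrals $\int_t^T\cdots d\nu$ include the point $T$. We write $L^p=L^p(\nu\otimes\PP)$, with norm $\|\cdot\|_p$. For controls, forcing terms and time derivatives the value at $T$ is taken to be zero in this norm. For pairs we take the larger of the two norms. A process \emph{has moments of all orders} if it lies in $L^p$ for every $p<\infty$. The constant $C$ may change between occurrences.

Let $U_i\subseteq\R$ be a nonempty closed interval and $\Pi_i$ the projection onto it. The admissible set $\U_i$ consists of the $U_i$-valued, $\G^i$-progressive processes in $L^2$. The state equation and the cost functionals are
\begin{gather}
dx=[\bar a\,\E x+b_1v_1+b_2v_2]dt+c_1dw_1+c_2dw_2,\qquad x(0)=x_0\in\R,\label{state}\\
J_i(v_1,v_2)=\E\Big[\int_0^Tl_i(t,x(t),\E x(t))\,\nu(dt)+\frac12\int_0^Tm_iv_i^2\,dt\Big].\label{cost}
\end{gather}
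Thus $l_i(T,\cdot,\cdot)$ is the terminal cost. A further drift term $a(t)x$, with $a$ bounded and deterministic, can be removed by passing to $e^{-\int_0^ta}x(t)$. This preserves (H1)--(H3) below. We always assume:
\begin{itemize}
\item[(H1)] The functions $\bar a,b_i,c_i,m_i,m_i^{-1}$ of $t$ are deterministic, measurable and bounded, with $m_i>0$. Each $l_i(t,x,\tilde x)$ is deterministic and measurable, and is convex and differentiable in $(x,\tilde x)$. The derivatives $l_{ix},l_{i\tilde x}$ are $\Lambda$-Lipschitz in $x$ and in $\tilde x$. At $(x,\tilde x)=(0,0)$, the functions $l_i,l_{ix},l_{i\tilde x}$ are bounded in $t$.
\end{itemize}
The \emph{strength of the mean-field coupling} is the least number $\kappa$ that bounds $|\bar a|$, the Lipschitz constants of $l_{ix}$ in $\tilde x$, and those of $l_{i\tilde x}$ in $x$ and in $\tilde x$. Without mean-field terms, $\kappa=0$.

A pair $u=(u_1,u_2)\in\U_1\times\U_2$ is a \emph{Nash equilibrium point} if $u_1$ minimizes $J_1(\cdot,u_2)$ over $\U_1$ and $u_2$ minimizes $J_2(u_1,\cdot)$ over $\U_2$. Given $p\in[2,\infty)$, we want to decide whether the following property holds:
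\begin{itemize}
\item[$(\mathrm U_p)$] For every information structure, exactly one Nash equilibrium point belongs to $L^p$.
\end{itemize}

The exact answer needs two more assumptions. The equality in the first is condition (A3) of \cite{XZ}.
\begin{itemize}
\item[(H2)] $U_1=U_2=\R$, and $m_1^{-1}b_1^2=m_2^{-1}b_2^2=:s$ is bounded away from zero.
\item[(H3)] There are a bounded measurable $g\ge0$ with $\int_0^T g\,d\nu>0$ and constants $k_i^\pm\ge0$ such that
\[
\sup_{t,x}|l_{ix}(t,x,0)-g(t)H_i(x)|<\infty,\qquad H_i(x)=k_i^+x^+-k_i^-x^-.
\]
\end{itemize}
Here $x^\pm=\max(\pm x,0)$. Assumption (H3) places no restriction on the costs in a bounded region of states. By moving a constant factor from $g$ to the $k_i^\pm$, we normalize
\begin{equation}\label{norm}
\sup\Big\{\int_0^Tgy^2d\nu:\ y(0)=0,\ \int_0^Ts^{-1}\dot y^2dt\le1\Big\}=1.
\end{equation}
For $\alpha,\beta\ge0$ we set
\begin{gather}
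\Gamma_p(\alpha,\beta)=\sup_{r>1}\frac{(\beta(r-1)-1)^+}{r^{p-1}\,(r+\alpha(r-1))},\label{Gamma}\\
\Theta(p)=\max\big\{\Gamma_p(k_1^+,k_2^+)\,\Gamma_p(k_2^-,k_1^-),\ \Gamma_p(k_2^+,k_1^+)\,\Gamma_p(k_1^-,k_2^-)\big\}.\label{Theta}
\end{gather}
As a function of $p>1$, $\Gamma_p$ is finite, convex and nonincreasing. It tends to zero, because only $r$ with $\beta(r-1)>1$ contribute. We may therefore define the \emph{critical exponent}
\[
p_*=\min\{p\ge2:\ \Theta(p)\le1\}.
\]

\section{Nash Equilibrium Point}

\subsection{Existence}

This subsection uses only (H1). Let $\xi$ be the solution of \eqref{state} with $v_1=v_2=0$, which is a continuous Gaussian process, and let $\Phi_t^r=\exp\int_t^r\bar a$. For an admissible pair $u$, the state is $x=\xi+z+D$, where
\[
z_i(t)=\int_0^tb_iu_i\,dr,\qquad z=z_1+z_2,\qquad D(t)=\int_0^t(\Phi_r^t-1)\,\E\dot z(r)\,dr.
\]
Write $\mu=\E x$. With the derivatives of $l_i$ evaluated at $(r,x(r),\mu(r))$, define
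\begin{equation}\label{Q}
\begin{aligned}
Q_i[u](t)&=\E\Big[\int_t^Tl_{ix}\,d\nu\,\Big|\,\G^i_t\Big]+\rho_i(t),\\
\rho_i(t)&=\int_t^T\E\big[(\Phi_t^r-1)l_{ix}+\Phi_t^r\,l_{i\tilde x}\big]\nu(dr).
\end{aligned}
\end{equation}
The function $\rho_i$ is deterministic and Lipschitz. We shall repeatedly use the following consequence of Fubini's theorem. If $f\in L^p$, and $\eta$ is absolutely continuous and $\G$-adapted with $\eta(0)=0$ and $\dot\eta\in L^{p/(p-1)}$, then
\begin{equation}\label{dual}
\E\int_0^T\dot\eta(t)\,\E\Big[\int_t^Tf\,d\nu\,\Big|\,\G_t\Big]dt=\E\int_0^T\eta f\,d\nu.
\end{equation}
Our first lemma is the form that the maximum principle and verification theorem of \cite{XZ} take here.

\begin{lemma}\label{foc}
An admissible pair $u$ is a Nash equilibrium point if and only if $u_i=\Pi_i(-m_i^{-1}b_iQ_i[u])$ for $i=1,2$.
\end{lemma}

\begin{proof}
The functional $J_i$ is convex in Player $i$'s control. By the formula for $x$ and \eqref{dual}, its derivative in a $\G^i$-progressive direction $v\in L^2$ is $\E\int_0^T(m_iu_i+b_iQ_i[u])v\,dt$. The stated identity is the pointwise form of the resulting variational inequality.
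\end{proof}

Next we bound a linear tracking problem uniformly over filtrations.

\begin{lemma}\label{track}
Let $0\le\sigma\le S$ be progressive for a filtration $\G$, and let $0\le h\le\Lambda$ be a measurable process. For each $y\in L^2$, the equation
\[
\dot z=\sigma q,\qquad z(0)=0,\qquad q(t)=\E\Big[\int_t^Th(y-z)\,d\nu\,\Big|\,\G_t\Big]
\]
has a unique solution $z=Ry$ in $L^2$. There are $p_0\in[2,\infty)$ and $\theta<1$, depending only on $S,\Lambda,T$, such that $\|Ry\|_p\le\theta\|y\|_p$ for all $p\in[p_0,\infty]$.
\end{lemma}

\begin{proof}
Minimize $\E\int v^2dt+\E\int h(y-z)^2d\nu$ over progressive $v\in L^2$, where $z=\int_0^\cdot\sqrt\sigma\,v\,dt$. The unique minimizer is characterized by $v=\sqrt\sigma\,q$. This gives existence and uniqueness, and $R$ is linear. Comparison with $v=0$ gives $\|v\|_2^2\le\Lambda\|y\|_2^2$. Hence $\|Ry\|_2^2\le K\|y\|_2^2$ with $K=S\Lambda T(T+1)$.

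Suppose $y\le k$ for a constant $k\ge0$. Taking $\eta=(z-k)^+$ in \eqref{dual}, we get
\[
\E\int_0^T\one_{\{z>k\}}\,\sigma q^2dt=\E\int_0^Th(y-z)(z-k)^+d\nu\le0.
\]
So $\dot\eta=0$ and $z\le k$. It follows that $R$ preserves order and $0\le R1\le1$. For $z=R1$ we then have $q\ge0$, so $z$ is nondecreasing. Consequently $\dot z\le S\Lambda(T+1)(1-z)$, and $z\le1-e^{-K}$. Thus $R$ has norm at most $1-e^{-K}$ on $L^\infty$. By the Riesz--Thorin theorem, its norm on $L^p$ is at most $K^{1/p}(1-e^{-K})^{1-2/p}$, which tends to $1-e^{-K}$ as $p\to\infty$.
\end{proof}

Let $F_i(t,y)$ be measurable random fields, nondecreasing and $\Lambda$-Lipschitz in $y$, with $F_i(\cdot,0)\in L^2$. For $\G^i$-progressive forcing terms $\pi_i\in L^2$, consider the system
\begin{equation}\label{sys}
u_i(t)=\Pi_i\Big(\pi_i(t)-m_i^{-1}b_i\,\E\Big[\int_t^TF_i(r,z(r))\,\nu(dr)\,\Big|\,\G^i_t\Big]\Big),\qquad i=1,2.
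\end{equation}
The next lemma, like the last one, holds on any probability space.

\begin{lemma}\label{stab}
There are $p_0\in[2,\infty)$ and $C$, depending only on $T$, $\Lambda$ and the bounds of $b_i,m_i^{-1}$, with the following property for every $p\in[p_0,\infty]$. If an admissible $u$ solves \eqref{sys} with forcing $\pi$, and $\pi'-\pi\in L^p$, then there is exactly one solution $u'$ with forcing $\pi'$ such that $u'-u\in L^p$. It satisfies $\|u'-u\|_p\le C\|\pi'-\pi\|_p$.
\end{lemma}

\begin{proof}
Let $\widehat F_i$ be the primitive of $F_i$ in $y$ that vanishes at zero. For $y\in L^2$, the strongly convex functional
\[
\E\Big[\frac12\int_0^Tm_i(u_i-\pi_i)^2dt+\int_0^T\widehat F_i(t,y+z_i)\,d\nu\Big]
\]
has a unique minimizer $u_i\in\U_i$. It is characterized by the $i$th equation of \eqref{sys} with $z=y+z_i$. Denote the corresponding $z_i$ by $B_i(y,\pi_i)$.

Let $\Delta$ denote differences between two inputs. Taking difference quotients of $\Pi_i$ and $F_i$, we find a progressive $\epsilon\in[0,1]$ and a measurable $h\in[0,\Lambda]$ with
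\begin{equation}\label{diff}
\Delta u_i=\epsilon\Big(\Delta\pi_i-m_i^{-1}b_i\,\E\Big[\int_t^Th(\Delta y+\Delta z_i)\,d\nu\,\Big|\,\G^i_t\Big]\Big).
\end{equation}
Put $\sigma=\epsilon m_i^{-1}b_i^2$ and $e=\int_0^\cdot\epsilon b_i\Delta\pi_i\,dt$. Then $\Delta z_i=e-R(\Delta y+e)$, and Lemma \ref{track} yields
\[
\|\Delta z_i\|_p\le\theta\|\Delta y\|_p+C\|\Delta\pi_i\|_p.
\]
Let $(z_1,z_2)$ now belong to the given solution $u$. The map $(y_1,y_2)\mapsto(B_1(y_2,\pi'_1),B_2(y_1,\pi'_2))$ sends the complete metric space $(z_1,z_2)+L^p\times L^p$ into itself and is a contraction. Its fixed point lies within $C(1-\theta)^{-1}\|\pi'-\pi\|_p$ of $(z_1,z_2)$. By \eqref{diff}, fixed points correspond exactly to solutions $u'\in u+L^p$, and the estimate passes to the controls.
\end{proof}

\begin{theorem}[Existence]\label{exist}
Assume (H1). There are $p_0\in[2,\infty)$ and $\kappa_0>0$, depending only on $T$, $\Lambda$ and the bounds of $b_i,m_i^{-1}$, such that the following holds if $\kappa\le\kappa_0$. For every information structure, exactly one Nash equilibrium point belongs to $L^{p_0}$, and it has moments of all orders.
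\end{theorem}

\begin{proof}
Take $p_0$ from Lemma \ref{stab}, and let $p_0\le p<\infty$ and $\kappa\le1$. For an admissible $v\in L^p$, compute $D^v,\mu^v,\rho^v_i$ as above, and consider \eqref{sys} with
\[
F_i^v(t,y)=l_{ix}(t,\xi+y+D^v,\mu^v),\qquad \pi^v_i=-m_i^{-1}b_i\rho_i^v.
\]
Any constant admissible pair solves the system for $F^v$ with some forcing in $L^p$. By Lemma \ref{stab}, the system with forcing $\pi^v$ has exactly one solution $\Psi(v)\in L^p$. By Lemma \ref{foc}, the fixed points of $\Psi$ are the equilibrium points in $L^p$.

Since $|\Phi_t^r-1|\le C\kappa$, the definition of $\kappa$ gives the pointwise bound
\[
|F_i^v-F_i^{v'}|+|\pi_i^v-\pi_i^{v'}|\le C\kappa\|v-v'\|_p.
\]
Hence $\Psi(v')$ solves the system for $F^v$ with a forcing within $C\kappa\|v-v'\|_p$ of $\pi^v$. Lemma \ref{stab} gives $\|\Psi(v)-\Psi(v')\|_p\le C\kappa\|v-v'\|_p$, with $C$ independent of $p$. For small $\kappa$, each $L^p$ with $p_0\le p<\infty$ therefore contains exactly one equilibrium point. These spaces are nested, so the points coincide.
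\end{proof}

\subsection{Necessary Condition}

From now on we assume (H1)--(H3). For small $\tau\ge0$, let $1/\lambda_\tau>0$ be the supremum in \eqref{norm} restricted to functions that vanish on $[0,\tau]$. By the Arzel\`a--Ascoli theorem it is attained at some $\chi_\tau$. Replacing $\dot\chi_\tau$ by $|\dot\chi_\tau|$, we may take $\chi_\tau$ nondecreasing. The Euler equation is
\begin{equation}\label{euler}
\dot\chi_\tau(t)=\lambda_\tau\,s(t)\int_t^Tg\chi_\tau\,d\nu,\qquad \tau<t<T.
\end{equation}
We have $\lambda_0=1$. Testing with $(\chi_0-\chi_0(\tau))^+$ shows that $\lambda_\tau\to1$ as $\tau\to0$.

\begin{theorem}[Heavy-Tailed Equilibrium Points]\label{nec}
Assume (H1)--(H3), and let $2\le p<p_*$. There is an information structure with a continuum of Nash equilibrium points in $L^p$, none of which has moments of all orders. In this structure each player receives a single discrete signal, and the pair of signals is independent of $\xi$.
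\end{theorem}

\begin{proof}
Since $\Theta(p)>1$, we may assume, after exchanging the players if necessary, that $\Gamma_p(k_1^+,k_2^+)\Gamma_p(k_2^-,k_1^-)>1$. We proceed in four steps.

\emph{\textbf{Step (i)} The signals.}
Set $(\alpha_n,\beta_n)=(k_1^+,k_2^+)$ for even $n$, and $(\alpha_n,\beta_n)=(k_2^-,k_1^-)$ for odd $n$. For a sequence $r_n>1$ of period two, put
\[
X_n=\beta_n(r_n-1)-\lambda_\tau,\qquad Y_n=\lambda_\tau+\alpha_n(1-r_n^{-1}).
\]
When $\tau=0$, the ratio $X_n^+/(r_n^pY_n)$ is the quotient in \eqref{Gamma}. So we can fix $r_0,r_1$ and a small $\tau>0$ such that
\begin{equation}\label{choice}
X_0,X_1>0,\qquad (r_0r_1)^p\,Y_0Y_1<X_0X_1.
\end{equation}
Define positive numbers $A_n$ and $P_n$, $n\ge0$, by
\begin{equation}\label{rec}
A_0=1,\qquad A_{n+1}=r_nA_n,\qquad P_{n+1}X_{n+1}=P_nY_n.
\end{equation}
Then $P_{n+2}/P_n=Y_0Y_1/(X_0X_1)$ and $A_{n+2}/A_n=r_0r_1>1$. By \eqref{choice}, the series $\sum_nP_nA_n^q$ converges for $q=p$, and it diverges for large $q$. Choose $P_0$ so that $\sum_nP_n=1$.

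Integrate a deterministic unit vector orthogonal to $(c_1(t),c_2(t))$ against $(dw_1,dw_2)$. This gives a Brownian motion independent of $\xi$. Let $N$ be a function of its value at time $\tau$ with
\[
\PP(N=-1)=1-\delta,\qquad \PP(N=n)=\delta P_n\quad(n\ge0),
\]
where $\delta\in(0,1)$ will be chosen in Step (iv). On $O=\{N\ge0\}$, let $N_1$ be the odd element and $N_2$ the even element of $\{N,N+1\}$. Off $O$, let $N_1=N_2=-1$. Up to null sets, $\G^i_t$ is trivial for $t<\tau$ and is generated by $N_i$ for $t\ge\tau$.

\emph{\textbf{Step (ii)} An approximate equilibrium point.}
Let $I=[\tau,T]\times O$. Define $\bar u=0$ off $I$, and on $I$ put
\[
\bar u_1=b_1^{-1}\dot\chi_\tau A_{N_1},\qquad \bar u_2=-b_2^{-1}\dot\chi_\tau A_{N_2}.
\]
This pair is admissible. It lies in $L^p$, but not in $L^q$ for large $q$. On $I$ the corresponding process $z$ is $\bar z=\chi_\tau(A_{N_1}-A_{N_2})$. By \eqref{euler} and the positive homogeneity of $H_i$,
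\begin{equation}\label{defect}
\bar u_i+m_i^{-1}b_i\,\E\Big[\int_t^TgH_i(\bar z)\,d\nu\,\Big|\,\G^i_t\Big]
=(-1)^{i+1}\frac{\dot\chi_\tau}{\lambda_\tau b_i}\,\E[W_i\,|\,N_i]\quad\text{on }I,
\end{equation}
where
\[
W_1=\lambda_\tau A_{N_1}+H_1(A_{N_1}-A_{N_2}),\qquad W_2=\lambda_\tau A_{N_2}-H_2(A_{N_1}-A_{N_2}).
\]
Suppose $N_i=n\ge1$. Then either $N=n-1$ and $W_i=A_nY_{n-1}$, or $N=n$ and $W_i=-A_nX_n$. By \eqref{rec}, $\E[W_i\,|\,N_i=n]=0$. The only remaining signal is $N_2=0$, where $W_2=-X_0$. Thus \eqref{defect} is bounded, uniformly in $\delta$. By homogeneity, the same bound holds with $\vartheta\bar u$ in place of $\bar u$, for any $\vartheta\in(0,1]$.

\emph{\textbf{Step (iii)} A reference system.}
Each admissible pair $u$ agrees off $I$ with a unique deterministic pair $u^\circ$ on $[0,T]$. On $I$, put $z^\bullet(t)=z(t)-z(\tau)$. Define
\[
\widetilde Q_i[u]=Q_i[u^\circ]\ \text{ off }I,\qquad
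\widetilde Q_i[u]=\E\Big[\int_t^TgH_i(z^\bullet)\,d\nu\,\Big|\,\G^i_t\Big]\ \text{ on }I.
\]
For bounded $\G^i$-progressive $\pi_i$, the system
\begin{equation}\label{ref}
u_i+m_i^{-1}b_i\widetilde Q_i[u]=\pi_i,\qquad i=1,2,
\end{equation}
splits into two separate systems of the form \eqref{sys}.

The part on $I$ is such a system on the time interval $[\tau,T]$, under $\PP(\cdot\,|\,O)$, with $F_i=gH_i$. By Step (ii), $\vartheta\bar u$ solves it with a bounded forcing.

The part off $I$ is an equation for $u^\circ$. Since $\xi$ is independent of $N$, the process $Q_i[u^\circ]$ is deterministic. By \eqref{Q}, this part is \eqref{sys} for trivial filtrations, with $b_i$ replaced by $b_i/\Phi_0^t$ and with
\[
F_i(t,y)=\Phi_0^t\,\E\big[(l_{ix}+l_{i\tilde x})(t,\ \xi(t)+\Phi_0^ty,\ \E\xi(t)+\Phi_0^ty)\big].
\]
This field is Lipschitz, and it is nondecreasing because $l_i$ is jointly convex. The pair $u^\circ=0$ solves this part with a bounded forcing.

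Apply Lemma \ref{stab} with exponent $\infty$ to both parts. It shows that \eqref{ref} has exactly one solution $u=S_\vartheta\pi$ at bounded distance from $\vartheta\bar u$, and that
\begin{equation}\label{C1}
\|u^\circ\|_\infty\le C_1(1+\|\pi\one_{I^c}\|_\infty),\qquad
\|(u-\vartheta\bar u)\one_I\|_\infty\le C_1(1+\|\pi\one_I\|_\infty).
\end{equation}
Here $C_1$ is independent of $\delta$ and $\vartheta$. The same lemma with a large finite exponent $q$ gives $\|S_\vartheta\pi-S_\vartheta\pi'\|_q\le C\|\pi-\pi'\|_q$.

\emph{\textbf{Step (iv)} Correction to an exact equilibrium point.}
Put $\mathcal E_i(u)=m_i^{-1}b_i(\widetilde Q_i[u]-Q_i[u])$. By Lemma \ref{foc}, every fixed point of $S_\vartheta\mathcal E$ is a Nash equilibrium point. Let $\varepsilon=\|u-u^\circ\|_1$. We claim that
\begin{equation}\label{C2}
|\mathcal E_i(u)|\le C_2\,\varepsilon\ \text{ off }I,\qquad
|\mathcal E_i(u)|\le C_2(1+\|u^\circ\|_\infty+\varepsilon)\ \text{ on }I,
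\end{equation}
with $C_2\ge1$ independent of $\delta$.

Indeed, let $x^\circ$ be the state for $u^\circ$. Then $\E|x(t)-x^\circ(t)|\le C\varepsilon$, and $|x-x^\circ|\le C\varepsilon$ off $O$. Off $I$, the conditional expectation in \eqref{Q} is either $\E$ or $\E[\cdot\,|\,O^c]$. This gives the first bound. On $I$ we have $x=z^\bullet+z(\tau)+\xi+D$. The quantities $z(\tau),D,\mu,\rho_i$ are bounded by $C(1+\|u^\circ\|_\infty+\varepsilon)$, and $\E[|\xi(r)|\,|\,\G^i_t]=\E|\xi(r)|$. The second bound now follows from (H1) and (H3).

Set $M_1=2C_1$ and $M_2=C_1(1+C_2(2+M_1))$, and let
\[
\mathcal K_\vartheta=\{u\in\U_1\times\U_2:\ \|u^\circ\|_\infty\le M_1,\ \|(u-\vartheta\bar u)\one_I\|_\infty\le M_2\}.
\]
On this set $\varepsilon\le C\delta(1+M_1+M_2)$, with $C$ independent of $\delta$ and $\vartheta$. Fix $\delta$ so small that this is at most $1/C_2$. By \eqref{C1} and \eqref{C2}, $S_\vartheta\mathcal E$ maps $\mathcal K_\vartheta$ into itself for every $\vartheta\in(0,1]$.

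The set $\mathcal K_\vartheta$ is convex, and it is compact and metrizable in the weak topology of $L^2$. Suppose $u^j\to u$ weakly in $\mathcal K_\vartheta$. All these controls are functions of $t$ and the discrete variable $N$. Hence the integrals $z^j(t)$ converge on each atom $\{N=n\}$, and they are dominated by $C(1+A_{N+1})\in L^2$. The deterministic functions $D$ and $\mu$, for both $u^j$ and $(u^j)^\circ$, converge pointwise and boundedly. Therefore $\mathcal E(u^j)\to\mathcal E(u)$ in $L^2$, and also in $L^q$ by \eqref{C2}. It follows that $S_\vartheta\mathcal E$ is weakly continuous. The Schauder--Tychonoff theorem gives a fixed point $u^\vartheta$.

The difference $u^\vartheta-\vartheta\bar u$ is bounded. So $u^\vartheta$ lies in $L^p$ and does not have moments of all orders. Since $\bar u$ is unbounded, different values of $\vartheta$ give different equilibrium points.
\end{proof}

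\subsection{Sufficient Condition}

We now show that no information structure improves on the preceding construction. Write $\chi=\chi_0$. By \eqref{euler} and (H2), $\dot\chi$ is nonnegative and bounded, and it is bounded away from zero near $t=0$. Hence $C^{-1}t\le\chi(t)\le Ct$.

\begin{lemma}\label{picone}
Let $p\ge2$. Let $\psi$ be continuous and piecewise $C^1$, with $\psi(0)=0$ and $0\le\psi'(r)\le C|r|^{p-2}$. Let $y$ be an absolutely continuous function with $y(0)=0$ and $\dot y\in L^p(0,T)$. Put $\zeta=y/\chi$ and $\eta=\chi\psi(\zeta)$. Then $\eta$ is absolutely continuous with $\eta(0)=0$, and
\[
\int_0^T|\zeta|^pd\nu+\int_0^T|\dot\eta|^{p/(p-1)}dt\le C\int_0^T|\dot y|^pdt,
\qquad
\int_0^Ts^{-1}\dot y\dot\eta\,dt\ge\int_0^Tgy\eta\,d\nu.
\]
\end{lemma}

\begin{proof}
Hardy's inequality bounds $\zeta$ in $L^p(0,T)$, and hence also $\chi\dot\zeta=\dot y-\dot\chi\zeta$. Since $\dot\eta=\dot\chi\psi(\zeta)+\psi'(\zeta)\chi\dot\zeta$, H\"older's inequality gives the first estimate. It also gives $\chi(t)|\zeta(t)|^p\le C\int_0^t|\dot y|^p\,dr$. So $\eta$ and $V=\chi\zeta\psi(\zeta)$ tend to zero as $t\to0$, and both have integrable derivatives. Direct differentiation yields
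\[
\dot y\dot\eta=\dot\chi\dot V+\psi'(\zeta)(\chi\dot\zeta)^2\ge\dot\chi\dot V.
\]
By \eqref{euler} and Fubini's theorem, $\int s^{-1}\dot\chi\dot V\,dt=\int g\chi V\,d\nu=\int gy\eta\,d\nu$.
\end{proof}

\begin{theorem}[Improvement of Moments]\label{suf}
Assume (H1)--(H3). For every information structure, each Nash equilibrium point in $L^{p_*}$ has moments of all orders.
\end{theorem}

\begin{proof}
It suffices to show that an equilibrium point $u\in L^p$, with $p\ge p_*$, belongs to $L^{p+1/2}$. The Lipschitz function $\rho_i$ is the $\nu$-integral over $[t,T]$ of a bounded function. Also $D$ and $\mu$ are bounded. So Lemma \ref{foc}, (H2) and (H3) give
\begin{equation}\label{eqz}
\dot z_i=-s\,\E\Big[\int_t^T\big(gH_i(z)+f_i\big)d\nu\,\Big|\,\G^i_t\Big],\qquad |f_i|\le C(1+|\xi|),
\end{equation}
where $C$ may depend on $u$. Since $\Theta(p)\le1$, there are $\gamma_1,\gamma_2>0$ with
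\begin{equation}\label{weights}
\gamma_2\,\Gamma_p(k_1^+,k_2^+)\le\gamma_1,\qquad \gamma_1\,\Gamma_p(k_2^-,k_1^-)\le\gamma_2.
\end{equation}

Put $A=z_1/\chi$ and $B=-z_2/\chi$, so that $H_i(z)=\chi H_i(A-B)$. For $M>0$, let $\psi(r)=(r^+)^{p-1}(r^+\wedge M)^{1/2}$. Apply Lemma \ref{picone} pathwise to $z_1$ and to $-z_2$. In particular, $A,B\in L^p$. The test processes $\chi\psi(A)$ and $\chi\psi(B)$ are adapted to $\G^1$ and $\G^2$, respectively. Therefore \eqref{dual} and \eqref{eqz} give
\begin{equation}\label{energy}
\E\int_0^Tg\chi^2G(A,B)\,d\nu\le C\,\E\int_0^T(1+|\xi|)(|A|+|B|)^{p-1/2}d\nu,
\end{equation}
where
\[
G(A,B)=\gamma_1\psi(A)[A+H_1(A-B)]+\gamma_2\psi(B)[B-H_2(A-B)].
\]
The right side of \eqref{energy} is finite and independent of $M$.

Let $Z=\max(A,B,0)$. We claim that, for some $c>0$ independent of $M$,
\begin{equation}\label{point}
G(A,B)\ge c\,Z^{p+1/2}\,\one_{\{Z\le M\}}.
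\end{equation}
This is clear if $Z=0$. Suppose $Z=A>0$, and write $(\alpha,\beta)=(k_1^+,k_2^+)$. Then
\[
G=\gamma_1\psi(A)[A+\alpha(A-B)]-\gamma_2\psi(B)[\beta(A-B)-B].
\]
If $B\le0$ or $\beta(A-B)\le B$, then $G\ge\gamma_1A\psi(A)$, which suffices. Otherwise $0<B<\beta A/(1+\beta)$. Taking $r=A/B$ in \eqref{Gamma} and using \eqref{weights}, we find
\[
\gamma_2B^{p-1}[\beta(A-B)-B]\le\gamma_1A^{p-1}[A+\alpha(A-B)].
\]
It follows that
\[
G\ge\gamma_1A^p\big[(A\wedge M)^{1/2}-(B\wedge M)^{1/2}\big]
\ge\gamma_1\Big(1-\sqrt{\tfrac{\beta}{1+\beta}}\Big)A^{p+1/2}\,\one_{\{A\le M\}}.
\]
If $Z=B>0$, the same computation applies with $A,B$ exchanged, $\gamma_1,\gamma_2$ exchanged, and $(\alpha,\beta)=(k_2^-,k_1^-)$. This proves \eqref{point}.

Letting $M\to\infty$ in \eqref{energy}, we see that $z_1^+/\chi$ and $z_2^-/\chi$ have finite moments of order $p+1/2$ for the measure $g\chi^2d\nu\,d\PP$. Exchanging the players, and using the second product in \eqref{Theta}, gives the same for $z_2^+/\chi$ and $z_1^-/\chi$. Since $g$ and $\chi$ are bounded, $gz\in L^{p+1/2}$. By \eqref{eqz}, $u_i=\dot z_i/b_i\in L^{p+1/2}$.
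\end{proof}

\begin{theorem}[Sharp Threshold]\label{main}
Assume (H1)--(H3) and $\kappa\le\kappa_0$, with $\kappa_0$ as in Theorem \ref{exist}. For $2\le p<\infty$, property $(\mathrm U_p)$ holds if and only if $p\ge p_*$.
\end{theorem}

\begin{proof}
For $p<p_*$, apply Theorem \ref{nec}. For $p\ge p_*$, Theorem \ref{suf} shows that the equilibrium points in $L^p$ are those with moments of all orders. By Theorem \ref{exist} there is exactly one.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, put $\Sigma(\alpha,\beta)=\sqrt{1+\alpha+\beta}+\sqrt{(1+\alpha)(1+\beta)}$. The game has exactly one Nash equilibrium point for every information structure if and only if
\[
\max(k_1^+k_2^-,\ k_1^-k_2^+)\le\Sigma(k_1^+,k_2^+)\,\Sigma(k_1^-,k_2^-).
\]
In particular, this holds whenever $k_1^+k_2^-=k_1^-k_2^+$.
\end{corollary}

\begin{proof}
For $p=2$ and $y=\beta(r-1)-1>0$, the quotient in \eqref{Gamma} equals
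\[
\frac{\beta^2y}{(1+\beta+y)\,(1+\alpha+\beta+(1+\alpha)y)}.
\]
Maximizing over $y$ gives $\Gamma_2(\alpha,\beta)=\beta^2/\Sigma(\alpha,\beta)^2$, which is also true for $\beta=0$. Since $\Sigma$ is symmetric, the stated inequality is $\Theta(2)\le1$. The last assertion follows from $\Sigma(\alpha,\beta)>\sqrt{\alpha\beta}$.
\end{proof}

\section{Examples}

The first example shows that no fixed moment condition suffices for all horizons, however slightly the costs differ from quadratic ones.

\begin{example}
Let $0\le\alpha<\beta$, $dx=(v_1+v_2)dt+dw_1$, and
\begin{align*}
J_1&=\tfrac12\E\Big[\int_0^Tv_1^2dt+\alpha(x(T)^+)^2+\beta(x(T)^-)^2\Big],\\
J_2&=\tfrac12\E\Big[\int_0^Tv_2^2dt+\beta(x(T)^+)^2+\alpha(x(T)^-)^2\Big].
\end{align*}
Then $(\mathrm U_2)$ holds if and only if $(\beta-\alpha)^2T^2\le4(\alpha+\beta)T+4$. Moreover, $p_*\to\infty$ as $T\to\infty$. For $(\alpha,\beta)=(0,1)$ and $p\ge2$, property $(\mathrm U_p)$ holds if and only if
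\[
(p-1)^{p-1}\,T^p\le p^p\,(T+1)^{p-1}.
\]
\end{example}

\begin{proof}
Here $\kappa=0$ and $s=1$. The normalization \eqref{norm} gives $g=T^{-1}\one_{\{T\}}$, $k_1^+=k_2^-=\alpha T$ and $k_1^-=k_2^+=\beta T$. Thus $\Theta(p)=\Gamma_p(\alpha T,\beta T)^2$. By Theorem \ref{main}, $(\mathrm U_p)$ is equivalent to
\begin{equation}\label{ex}
r^p+1+T(r-1)(\alpha r^{p-1}-\beta)\ge0\qquad\text{for all }r>1.
\end{equation}
For $p=2$, the left side is a quadratic polynomial that is positive for $r\le1$. Its discriminant gives the first assertion. For fixed $p$, choose $r>1$ with $\alpha r^{p-1}<\beta$. Then \eqref{ex} fails for all large $T$, so $p_*\to\infty$. Finally, $(T(r-1)-1)/r^p$ is largest at $r=p(T+1)/((p-1)T)$. This gives $\Gamma_p(0,T)=(p-1)^{p-1}T^p/(p^p(T+1)^{p-1})$.
\end{proof}

The second example shows that the restriction on $\kappa$ cannot be dropped from Theorems \ref{exist} and \ref{main}. Its only mean-field term is a quadratic terminal cost of the kind used in \cite{XZ}.

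\begin{example}
There is a game satisfying (H1)--(H3), with $p_*=2$, that has at least three bounded Nash equilibrium points under a suitable information structure.
\end{example}

\begin{proof}
Take $T=2$, $x_0=0$ and $dx=(v_1+v_2)dt+\one_{[0,1]}(t)dw_1$, and write $X=w_1(1)$. Choose $0<a_1<a_2$ so that
\[
O_1=\{|X|<a_1\},\qquad O_2=\{a_1\le|X|<a_2\},\qquad O_3=\{|X|\ge a_2\}
\]
each have probability $1/3$. Player $i$ learns at time $1$ whether $O_i$ has occurred, and learns nothing else. Let $f_1,f_2$ be the odd Lipschitz functions with $f_1'(x)=8\cdot\one_{\{a_1\le|x|<a_2\}}$ and $f_2'(x)=8\cdot\one_{\{|x|<a_1\}}$. With $\bar h>0$ to be chosen, set
\[
J_i=\E\Big[\frac12\int_0^2v_i^2dt+\int_0^{x(2)}f_i(r)\,dr\Big]+\frac{\bar h}2\,(\E x(2))^2.
\]
The $f_i$ are bounded and nondecreasing. So (H1)--(H3) hold with $k_i^\pm=0$, and $p_*=2$.

For a constant $c$, consider the following equation for $y=\sum_jy_j\one_{O_j}$:
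\begin{equation}\label{three}
y+\E[f_1(X+y)\,|\,\G^1_1]+\E[f_2(X+y)\,|\,\G^2_1]=c.
\end{equation}
This is a $C^1$ system in $(y_1,y_2,y_3)$. By symmetry, $y=0$ solves it for $c=0$. Its linearization there is
\[
5y_1=c,\qquad 5y_2=c,\qquad y_3+4y_1+4y_2=c.
\]
The inverse function theorem gives a solution $(y_1,y_2,y_3)=\frac c5(1,1,-3)+o(c)$. Its mean is $\mu=\E y=-c/15+o(c)$. Fix a small $c>0$ with $\mu<0$, and define
\[
\bar h=\frac{2c-\mu}{-4\mu}>0,\qquad u_i(t)=-\E[f_i(X+y)\,|\,\G^i_t]-\bar h\mu.
\]
By \eqref{three} and its expectation,
\[
\int_0^2(u_1+u_2)\,dt=-(c-\mu)-(c-y)-4\bar h\mu=y.
\]
Hence $x(2)=X+y$ and $\E x(2)=\mu$. By Lemma \ref{foc}, $u$ is a nonzero bounded equilibrium point. The $f_i$ are odd and the events $O_j$ are invariant under $X\mapsto-X$. So the same lemma shows that $-u$ and $0$ are equilibrium points too.
\end{proof}

\section{Concluding Remarks}

We have examined how far the uniqueness found in the LQ example of \cite{XZ} extends to convex state costs. The contributions are as follows.
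\begin{itemize}
\item Under (H1) and weak mean-field coupling, exactly one equilibrium point has moments of all orders. This holds for arbitrary sub-filtrations and closed convex control domains, with no monotonicity condition linking the two costs.
\item Under (H1)--(H3), the explicit exponent $p_*$ is the least $p\ge2$ for which integrability of order $p$ excludes heavy-tailed equilibrium points under every information structure. The coupling may have any strength.
\item Under (H1)--(H3) and weak coupling, $p\ge p_*$ is necessary and sufficient for $(\mathrm U_p)$. In particular, Corollary \ref{cor} decides uniqueness in the usual square integrable class.
\end{itemize}
The formula for $p_*$ uses the common efficiency $s$ and the common time profile $g$. Without (H2) and (H3), Theorem \ref{exist} still gives a finite sufficient exponent under weak coupling, but we have not determined the best one.

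\end{document}
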